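# Optimal location privacy mechanisms are local

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of a location-based service can hide his position by adding noise from a fixed distribution. This works on any region but ignores the prior distribution of his locations. He can instead optimize a mechanism for that prior, which has been regarded as infeasible on large or continuous regions. We show that this optimization is local. Mechanisms optimized separately on overlapping windows can be glued into one that satisfies exactly the original $\ell$-privacy requirement and comes within $\eta$ of the optimal loss. For losses in $[0,1]$, the size of the windows does not depend on the region, the prior or the loss. We prove that such local optimization is possible if and only if some additive noise satisfies $\ell$-privacy on the plane. For $\epsilon$-geo-indistinguishability, windows of size $\Theta(1/(\epsilon\eta))$ are necessary and sufficient, and slightly larger ones give a relative error guarantee. We deduce near-linear-time approximation schemes for the optimal mechanism on every convex region and on every finite set of locations.

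## 1 Introduction

Location-based services (LBSs) tailor their answers to the position sent with each query, and these positions reveal much about the sender. A common defence is to report a randomized position. The required protection can be specified by $\ell$-privacy [2]: two locations at distance $d$ must produce each report with probabilities that differ by a factor of at most $e^{\ell(d)}$. The choice $\ell(d)=\epsilon d$ is $\epsilon$-geo-indistinguishability [1]. Among the mechanisms that meet the requirement, one wants a mechanism with the least expected loss for the user's prior.

On a finite set of $n$ locations this is a linear program with $n^2$ variables and about $n^3$ constraints [4]. ElSalamouny and Gambs [3] pointed out that a grid coarse enough for this program costs utility and leaves the points between the cell centers unprotected. They therefore turned to *symmetric* mechanisms, which add noise independent of the location, and proved that planar Laplace noise is the best of these for geo-indistinguishability. Their experiments also show that mechanisms adapted to the prior can do better. The user has thus had to choose between a mechanism that scales and one that is optimal.

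It is tempting to cut the map into pieces and optimize each separately. However, the privacy constraints cross the boundaries of the pieces. Spending part of the budget on selecting a piece leaves a different optimization problem, whose value can be larger by an unbounded factor, since the optimal loss may decay exponentially in $\epsilon$.

We show that the pieces can be joined with no change in $\ell$. Blending the local mechanisms over a width $R$ violates the constraint at distance $d$ by a relative amount of order $d/R$. If, with a small probability, the user first moves his position by symmetric noise, the resulting margin covers all these violations at once.

**Main contributions.**

- We prove a gluing theorem for arbitrary private mechanisms on overlapping windows of an arbitrary region (Theorem 1).
- We characterize the nondecreasing functions $\ell$ for which near-optimal mechanisms can be chosen from the nearby part of the prior alone. They are exactly those that admit a symmetric mechanism, and we give an explicit test for this (Theorem 2).
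- For geo-indistinguishability, we show that the radius needed for additive error $\eta$ is $\Theta(1/(\epsilon\eta))$ (Theorems 2 and 3). A further factor $\operatorname{polylog}(1/\delta)$ gives loss at most $(1+\eta)\mathrm{OPT}+\delta$ (Theorem 4).
- For the distance loss, we construct such a mechanism on any convex region in time near-linear in the number of check-ins, whatever the area (Theorem 5). We also approximate the program of [4] on any $n$ points in time near-linear in $n$ (Theorem 6).

The dependence of the running times on $1/\eta$ is polynomial with a large exponent, which we have not tried to reduce.

**Outline of the paper.** Section 2 reviews related work and Section 3 fixes the definitions. Section 4 develops the gluing construction, and Section 5 proves the characterization. Section 6 treats geo-indistinguishability, and Section 7 concludes.

## 2 Related work

On a line, one mechanism followed by a remapping is optimal for all priors and monotone losses [6, 7]. This fails for more general spaces of secrets [8]. In the plane, Bayesian remapping improves the Laplace mechanism [5], but need not make it optimal.

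Many methods make the program of [4] more tractable. They use spanners [4], replace some variables by an exponential mechanism [9], or apply Benders decomposition [10]. Closest in aim to our work are LR-Geo [11] and PAnDA [12], which restrict the optimization to locations relevant to the user. Their privacy guarantees across local problems are probabilistic. For continuous and fine-grained domains, recent methods optimize on a set of anchors and extend the solution by interpolation [13, 14]. To our knowledge, no earlier method combines exact privacy, an arbitrarily small optimality gap and a cost per report independent of the size of the region.

Several of our ingredients are classical. Overlapping windows recall the shifting technique [15], and partitions of unity are standard in Lipschitz extension [16]. Mixing with a more private distribution is a known way to turn approximate privacy into pure privacy [17]. The general extension theorem for private mechanisms [18] doubles the privacy parameter, so it cannot serve here. Our algorithms use exponential grids [19] and a multiscale preconditioner in the spirit of [20].

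## 3 Preliminaries

A *region* is a nonempty closed set $\mathcal X\subseteq\mathbb R^2$. A *mechanism* $\mathcal K$ is a Markov kernel from $\mathcal X$ to a closed set of reports $\mathcal Z\subseteq\mathbb R^2$. Inequalities between distributions are meant on all Borel sets, and $B(x,r)$ is a closed disc. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\ell$, and are absolute in Section 6.

### 3.1 $\ell$-privacy

Throughout, $\ell:(0,\infty)\to[0,\infty]$ is nondecreasing and finite at some $d_0>0$.

**Definition 1 ($\ell$-privacy [2]).** A mechanism is $\ell$-private on $\mathcal X$ if $\mathcal K(x)\le e^{\ell(d)}\mathcal K(x')$ for all $x,x'\in\mathcal X$ whose distance $d>0$ has $\ell(d)<\infty$.

This covers the $D$-restricted functions of [3], which are infinite beyond a distance $D$. When $\ell(d)=\lambda d$ we say *$\lambda$-private*. A mechanism is *symmetric* if it reports $x+W$ for a random vector $W$ with a fixed law.

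### 3.2 Loss functions and optimal mechanisms

A loss is a Borel function $\mathcal L(x,z)\ge0$. For a point $x$ and a finite measure $\mu$ of mass $|\mu|$, write
$$\Psi(\mathcal K,x)=\int \mathcal L(x,z)\,\mathcal K(x)(dz),\qquad \Psi(\mathcal K,\mu)=\int\Psi(\mathcal K,x)\,\mu(dx).$$
For a prior $\pi$, which we treat as public, $\mathrm{OPT}(\pi)$ is the infimum of $\Psi(\mathcal K,\pi)$ over *all* mechanisms that are $\ell$-private on $\mathcal X$.

**Definition 2 (Local rule).** Fix $\ell$, $\mathcal X$ and $\mathcal L$. An $(r,\eta)$-local rule assigns to every prior $\pi$ an $\ell$-private mechanism $\mathcal K_\pi$ such that:

1. $\Psi(\mathcal K_\pi,\pi)\le \mathrm{OPT}(\pi)+\eta$;
2. $\mathcal K_\pi(x)$ and $\mathcal K_{\pi'}(x)$ are within $\eta$ in total variation whenever the restrictions of $\pi$ and $\pi'$ to $B(x,r)$ are positive multiples of each other.

## 4 Gluing private mechanisms

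### 4.1 The glued mechanism

Fix $R\ge2d_0$. For $j\in\mathbb Z^2$ define a tent function and a *window* by
$$\theta_j(x)=\prod_{i=1}^2\bigl(1-|x_i/R-j_i|\bigr)_+,\qquad \mathcal X_j=\mathcal X\cap\bigl(Rj+[-2R,2R]^2\bigr).$$
The tents sum to $1$ and are $(2/R)$-Lipschitz. Let $J(y)$ be the set of the nine indices $j$ with $y/R-j\in[-3/2,3/2)^2$. For $x,y\in\mathcal X$ with $|x-y|\le R/2$,
$$\theta_j(x)>0\ \Longrightarrow\ j\in J(y)\ \Longrightarrow\ x,y\in\mathcal X_j. \tag{1}$$

**Definition 3 (Glued mechanism).** Take a mechanism $\mathcal K_j$ on each nonempty window, a number $t\in(0,1)$, and a mechanism $\mathcal N$ from $\mathcal X$ to $\mathcal X$, called the *jitter*. On input $x$, the glued mechanism acts as follows.

1. With probability $1-t$, it chooses $j$ with probability $\theta_j(x)$ and reports a sample of $\mathcal K_j(x)$.
2. Otherwise it draws $y$ from $\mathcal N(x)$, chooses $j$ uniformly in $J(y)$, and reports a sample of $\mathcal K_j(y)$.

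The branch taken is kept secret.

**Definition 4 (Slack).** A mechanism $\mathcal N$ has slack $g\ge0$ if $(1+g(d))\,\mathcal N(x)\le e^{\ell(d)}\mathcal N(x')$ for all pairs in Definition 1.

The next theorem allows the local mechanisms a small violation $\beta$ of their own, which will be useful for computation.

**Theorem 1 (Gluing).** Suppose that $\mathcal N$ has slack $g$ and that $\mathcal N(x)(B(x,d_0))\ge c_0>0$ for all $x$. Suppose that, for $x,x'\in\mathcal X_j$ at distance $d$,
$$(1-\beta(d))\,\mathcal K_j(x)\le e^{\ell(d)}\mathcal K_j(x'),\qquad\text{and}\qquad \mathcal K_j(x)\le H\,\mathcal K_j(x')\ \text{ if } d\le d_0,$$
where $\beta\ge0$. Put $\kappa=c_0/(9H)$. If
$$\beta(d)+\min\{1,2d/R\}\le\kappa\,t\,g(d)\qquad\text{for all }d>0, \tag{2}$$
then the glued mechanism is $\ell$-private on $\mathcal X$, even when $j$ is disclosed with the report.

*Proof.* Fix $j$ and a set $E$ of reports. Let $k(x)=\mathcal K_j(x)(E)$ on $\mathcal X_j$, and $k=0$ elsewhere. The probability of choosing $j$ and reporting in $E$ is $(1-t)G(x)+tS(x)$, where
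$$G(x)=\theta_j(x)k(x),\qquad S(x)=\frac19\int \mathbf 1[j\in J(y)]\,k(y)\,\mathcal N(x)(dy).$$
Take $x,x'$ at a distance $d$ with $\ell(d)<\infty$. We claim that
$$G(x)-e^{\ell(d)}G(x')\le t\,g(d)\,S(x). \tag{3}$$
This is clear if $\theta_j(x)=0$. Otherwise, restricting the integral to $B(x,d_0)$ and using (1) gives $S(x)\ge\kappa k(x)$.

Let $m=\min\{\theta_j(x),\theta_j(x')\}$. If $m>0$, both points lie in $\mathcal X_j$, so in all cases
$$m\,k(x)\le\beta(d)k(x)+e^{\ell(d)}G(x').$$
Also $\theta_j(x)-m\le\min\{1,2d/R\}$. Hence the left side of (3) is at most $(\beta(d)+\min\{1,2d/R\})\,k(x)$, and (3) follows from (2).

The slack of $\mathcal N$ gives $g(d)S(x)\le e^{\ell(d)}S(x')-S(x)$. Together with (3), this yields
$$(1-t)G(x)+tS(x)\le e^{\ell(d)}\bigl((1-t)G(x')+tS(x')\bigr).$$
Summing over $j$ completes the proof. ∎

The local mechanisms need not agree on the overlaps. Since $j$ may be disclosed, a device can request the one mechanism $\mathcal K_j$ that it needs from a server at no further cost in privacy.

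### 4.2 Symmetric noise with slack

Condition (2) asks for slack that is linear near $0$ and unbounded at infinity. Such slack is available under the conditions
$$\inf_{0<d\le1}\frac{\ell(d)}d>0\qquad\text{and}\qquad\int_0^\infty r\,e^{-\ell(r)}\,dr<\infty. \tag{4}$$

**Proposition 1 (Noise with slack).** If (4) holds, there is a symmetric mechanism on $\mathbb R^2$ with a positive noise density and a slack $g$ such that $g(d)\ge c\min\{d,1\}$ and $g(d)\to\infty$ as $d\to\infty$. If also $\int_0^\infty r^2e^{-\ell(r)}dr<\infty$, one can take $g(d)\ge cd$.

*Proof.* Since $\ell$ is nondecreasing, the numbers $a_k=4^ke^{-\ell(2^k)}$, $k\ge0$, are summable. Choose positive $m_k\to\infty$ with $\sum m_ka_k<\infty$. Under the additional hypothesis, choose $m_k=2^k$. Define
$$f(r)=\sum_{k\ge0}\bigl(m_ka_k+2^{-k}\bigr)\,4^{-k}\,(1+2^{-k}r)^{-3}.$$
This function is positive and decreasing, and $\int_0^\infty rf(r)\,dr<\infty$. Term by term, $|f'|\le3f$ and $f(2r)\ge f(r)/8$. By treating $r\ge d$ and $r<d$ separately, the last inequality gives $f(r)/f(r+d)\le8f(0)/f(d)$.

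Let the noise density be proportional to $f(|w|/M)$, with $M\ge1$. A shift by distance $d$ changes it by a factor of at most
$$\min\{e^{3d/M},\ 8f(0)/f(d)\}.$$
If $2^k\le d<2^{k+1}$ and $\ell(d)<\infty$, the $k$-th term of $f$ gives $e^{\ell(d)}f(d)\ge m_k/27$. Choose a power of two $D\ge1$ such that $m_k\ge432f(0)$ whenever $2^k\ge D$. For $d\ge D$ we may then take $g(d)=m_k/(432f(0))$.

On $(0,D]$, condition (4) gives $\ell(d)\ge c_1d$ for some $c_1>0$. With $M\ge6/c_1$ we may take $g(d)=c_1d/2$ for $d<D$. Both assertions follow. ∎

## 5 Locality of optimal mechanisms

We can now prove our main result. It shows that the symmetric mechanisms of [3] determine when the unrestricted optimization is local.

**Theorem 2 (Characterization of locality).** The following are equivalent.

- **(a)** Some symmetric mechanism is $\ell$-private on $\mathbb R^2$.
- **(b)** Conditions (4) hold.
- **(c)** For each $\eta\in(0,1)$ there is a radius $r$, depending only on $\ell$ and $\eta$, such that every region and every loss with values in $[0,1]$ admit an $(r,\eta)$-local rule.

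If they hold and $\int_0^\infty s^2e^{-\ell(s)}ds<\infty$, one can take $r=C/\eta$.

*Proof.* Proposition 1 shows that (b) implies (a).

*(b) implies (c).* Let $W$ be the noise of Proposition 1. The jitter reports the point of $\mathcal X$ nearest to $x+W$, with ties broken lexicographically. It inherits the slack $g$, and it moves $x$ by at most $2|W|$. We can thus take $c_0=\Pr(|W|\le d_0/2)$.

Put $t=\eta/2$, $\beta=0$ and $H=e^{\ell(d_0)}$. Choose $D\ge1$ with $\kappa tg(d)\ge1$ for $d\ge D$. Then (2) holds with
$$R=\max\{2d_0,\ 2D/(c\kappa t)\},$$
where $c$ is the constant of Proposition 1. If $g(d)\ge cd$, the same formula works with $D=1$.

Let $\mu_j=\theta_j\pi$, and let $\mathrm{OPT}_j$ be the infimum of $\Psi(\cdot,\mu_j)$ over the $\ell$-private mechanisms on $\mathcal X_j$. Choose such a mechanism $\mathcal K_j$ with $\Psi(\mathcal K_j,\mu_j)\le\mathrm{OPT}_j+t|\mu_j|$, as a function of $j$ and $\mu_j/|\mu_j|$ only. If $\mu_j=0$, use a fixed constant mechanism. By Theorem 1 the glued mechanism $\mathcal K_\pi$ is $\ell$-private.

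Every private mechanism on $\mathcal X$ restricts to each window, and $\sum_j\mu_j=\pi$. Therefore $\sum_j\mathrm{OPT}_j\le\mathrm{OPT}(\pi)$, and
$$\Psi(\mathcal K_\pi,\pi)\le\sum_j\Psi(\mathcal K_j,\mu_j)+t\le\mathrm{OPT}(\pi)+\eta.$$
The first branch at $x$ depends only on the restriction of $\pi$ to $B(x,3R)$, up to scale. The second branch has probability $t$. So the rule is $(3R,\eta)$-local.

*Each of (a) and (c) implies (b).* We first show that there are $s>0$ and $h>2s$ with the following property. For every finite $F\subset h\mathbb Z^2$, some $\ell$-private mechanism on $\mathbb R^2$ satisfies
$$\mathcal K(x)(B(x,s))\ge1/2\qquad\text{for all }x\in F. \tag{5}$$
Under (a), it suffices to take $s$ large.

Under (c), take $\mathcal X=\mathcal Z=\mathbb R^2$, the loss $\mathbf 1[|x-z|>1]$, $\eta=1/4$, $s=1$ and $h=r+3$. For the point mass at $x$ the optimum is $0$, so the rule reports in $B(x,1)$ from $x$ with probability at least $3/4$. On $B(x,r)$, the uniform prior on $F$ is a multiple of this point mass. Its mechanism therefore satisfies (5).

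We now use a packing argument. The discs in (5) are disjoint, so privacy between each $x$ and the origin gives $\sum_{x\in F\setminus\{0\}}e^{-\ell(|x|)}\le2$. As $F$ is arbitrary and $\ell$ is nondecreasing, the integral in (4) converges.

Finally, two points at distance $u$ are joined by $\lceil u/d\rceil$ steps of length at most $d$. For $d\le1$ the total distinguishability of these steps is at most $(u+1)\ell(d)/d$. If the infimum in (4) were $0$, every private mechanism would be constant. This contradicts (5) when $|F|=3$. ∎

For example, the radius $C/\eta$ suffices for geo-indistinguishability, for $(D,\epsilon)$-location privacy, and for every $D$-restricted function with $\ell(d)\ge cd$ near $0$. For $\ell(d)=\alpha\log(1+d)$, the optimization is local exactly when $\alpha>2$.

The proof also gives a certificate, since $\sum_j\mathrm{OPT}_j$ is a lower bound on the optimum that is accurate to within $\eta$. It applies pointwise as well. If each window has a private mechanism with $\Psi(\mathcal K_j,x)\le b(x)$ at all its points, then the glued mechanism has $\Psi(\mathcal K,x)\le b(x)+\eta$ throughout $\mathcal X$. This extends to non-symmetric mechanisms the idea in [3] that a bounded part of the plane governs the whole.

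## 6 A case study: $\epsilon$-geo-indistinguishability

We now take $\ell(d)=\epsilon d$ and measure distances in units of $1/\epsilon$, so that $\epsilon=1$.

### 6.1 The size of the windows

The radius $C/\eta$ of Theorem 2 cannot be improved, even for a service that asks only on which side of a straight border the user stands.

**Theorem 3 (Lower bound on the radius).** Let $\mathcal X=\mathcal Z=\mathbb R^2$. Let the loss be $1$ if exactly one of $x,z$ lies in the open upper half-plane, and $0$ otherwise. For all sufficiently small $\eta$, every $(r,\eta)$-local rule has $r\ge c/\eta$.

*Proof.* Assume $\eta\le1/140$. Put $\zeta=140\eta$, $a=0.6\ln2$, $w=\lceil r/(2a)\rceil$, $b=2w+1$ and $n=100b$. Consider the points
$$x_i=\bigl(ia,\ (-1)^{i+1}\,0.4\ln2\bigr),\qquad 0\le i\le2n.$$
Consecutive points are at distance $\ln 2$ and on opposite sides of the border.

Give weight $2$ to the odd points and the two endpoints, and weight $4$ to the other even points. For $1\le m\le n$, add $\zeta_m\in\{-\zeta,\zeta\}$ to the weight of $x_{2m}$. The total weight is at most $7n$, and normalization gives a prior.

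Let $p_m$ and $q_m$ be the probabilities of reporting above the border from $x_{2m-1}$ and $x_{2m}$. Privacy gives $p_m\le2\min\{q_{m-1},q_m\}$. The unnormalized loss therefore satisfies
$$T=\sum_{m=1}^n\bigl(2-2p_m+2q_{m-1}+2q_m+\zeta_mq_m\bigr)\ge2n+2\sum_{m=1}^n|q_m-q_{m-1}|+\sum_{m=1}^n\zeta_mq_m. \tag{6}$$

We compare the rule with two mechanisms. Always reporting below the border gives $T=2n$. Alternatively, report above it with probability $p(x)=\frac14\min\{2,e^{u(x)}\}$, where $u$ is the distance to the set of even points. This is private because $|\nabla p|\le p\le1-p$, and it gives $T=2n+\frac14\sum\zeta_m$. The loss of the rule exceeds either value by at most $7n\eta=\zeta n/20$.

Let $q_m^+$ and $q_m^-$ be the probabilities used by the rule when all $\zeta_m$ equal $\zeta$ and $-\zeta$, respectively. By (6), $\sum_{m=1}^n q_m^+\le n/20$ and $\sum_{m=1}^n q_m^-\ge n/5$. Hence
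$$\sum_{m=1}^{n-b}\bigl(q_m^--q_{m+b}^+-2\eta\bigr)\ge n/8.$$
Some residue class $\Gamma$ modulo $2b$ contributes at least $n/(16b)$ to this sum.

Now set $\zeta_m=-\zeta$ when $m$ is within $w$ of $\Gamma$, and $\zeta_m=\zeta$ otherwise. Let $q_m$ refer to the rule on this prior. For $m\in\Gamma$, locality gives $q_m\ge q_m^--\eta$ and $q_{m+b}\le q_{m+b}^++\eta$. The intervals $[m,m+b]$ are disjoint, so $\sum|q_m-q_{m-1}|\ge n/(16b)$. By (6),
$$2n+\frac n{8b}-\zeta n\le T\le2n+\frac{\zeta n}{20}.$$
Thus $b\ge1/(1176\eta)$. Since $b\le r/a+3$, the theorem follows. ∎

### 6.2 Relative error

When the prior is concentrated on well-separated places, the optimum is tiny and an additive guarantee says little. For a relative guarantee, the jitter must have tails that decay almost as fast as privacy permits. On the whole plane, Laplace noise does this. On a general region, the analysis of nearest-point remapping or of the exponential mechanism loses a factor of two in the exponent. The following construction avoids that loss.

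**Proposition 2 (A jitter with nearly optimal tails).** Choose one point of $\mathcal X$ in each square of a grid of side $1/2$ that meets $\mathcal X$, and call the resulting set $Y$. For $0<\sigma\le1/4$ there is a $(1-\sigma)$-private mechanism $\mathcal N$ from $\mathcal X$ to $Y$ with
$$\mathcal N(x)(B(x,1))\ge c,\qquad \mathcal N(x)(\{y\})\le C\sigma^{-16}e^{-(1-2\sigma)|x-y|}.$$

*Proof.* Let $\rho=16\ln(C_0/\sigma)$ and $\tau=e^{-\rho/8}$. Define
$$e_y(x)=\bigl(e^{-|x-y|/8}-\tau\bigr)_+,\qquad f(w)=\frac{4\tau}\sigma\,e^{-(1-2\sigma)(|w|-\rho-1)_+}.$$
For a large absolute $C_0$ we have $\tau\le\sigma$, $\int f\le1/10$, and $\tau\,|Y\cap B(x,\rho)|\le1/2$ for all $x$. Put $E=\sum_ye_y$. Then $E\le C$ everywhere and $E\ge1/2$ on $\mathcal X$.

With probability $\int f$, the mechanism draws $w$ with density proportional to $f$. If $x+w$ falls in the square of some $y\in Y$, it reports $y$. In every other case it reports $y$ with probability $e_y(x)/E(x)$.

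Let $f_y(x)$ be the integral of $f(\cdot-x)$ over the square of $y$. On $\mathcal X$ we have
$$\mathcal N(x)(\{y\})=a(x)e_y(x)+f_y(x),\qquad a=\frac{1-\sum_yf_y}{\max\{E,1/2\}}.$$
The right side is positive and locally Lipschitz on the whole plane, so it suffices to bound its gradient. Almost everywhere,
$$|\nabla e_y|\le\tfrac18\bigl(e_y+\tau\mathbf 1[|x-y|<\rho]\bigr),\qquad|\nabla f_y|\le(1-2\sigma)f_y.$$
Summing over $y$ gives $|\nabla\ln a|\le\frac14+\frac18$. Moreover $a\le2$, and $f_y=\tau/\sigma$ when $|x-y|<\rho$. Therefore
$$|\nabla(ae_y+f_y)|\le\tfrac12ae_y+\bigl(1-2\sigma+\tfrac\sigma4\bigr)f_y\le(1-\sigma)(ae_y+f_y),$$
which proves privacy.

The point $y$ in the square of $x$ has $e_y(x)\ge1/2$, and $a\ge c$. This gives the lower bound. Finally, $e_y$ vanishes beyond distance $\rho$, so $\mathcal N(x)(\{y\})\le e^{-(1-2\sigma)(|x-y|-\rho-2)_+}$. This gives the upper bound. ∎

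Fix $\eta,\delta\in(0,1/2)$. The loss will either take values in $[0,1]$ or be the *distance loss* $|x-z|$, with $\mathcal Z\supseteq\mathcal X$. Set
$$\mu_j=(\theta_j+\eta\mathbf 1_{\mathcal X_j})\,\pi,$$
and let $\mathrm{OPT}_j$ be the infimum of $\Psi(\cdot,\mu_j)$ over the $1$-private mechanisms on $\mathcal X_j$.

For the distance loss, fix $y_j\in\mathcal X_j$ and put $\mathcal Z_j=\mathcal Z\cap B(y_j,12R)$. Windows have diameter less than $6R$, so replacing a report outside $\mathcal Z_j$ by $y_j$ never increases the loss on $\mathcal X_j$. We therefore restrict local reports to $\mathcal Z_j$.

Call $\mathcal K_j$ *adequate* if it is $(1+1/R)$-private on $\mathcal X_j$ and
$$\Psi(\mathcal K_j,\mu_j)\le(1+O(\eta))\,\mathrm{OPT}_j+O(\delta)|\mu_j|.$$

**Theorem 4 (Locality with relative error).** There are an integer $R\le\eta^{-1}(C\ln(2/\delta))^{C}$, a probability $t$ and a jitter such that gluing any adequate local mechanisms gives a $1$-private mechanism on $\mathcal X$ with
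$$\Psi(\mathcal K,\pi)\le(1+O(\eta))\,\mathrm{OPT}(\pi)+O(\delta).$$

*Proof.* Let $\Lambda=C\ln(2/\delta)\ge4$ and $\sigma=1/\Lambda$. Use the jitter of Proposition 2 or, if $\mathcal X=\mathbb R^2$, planar Laplace noise with parameter $1-\sigma$. Either has slack $e^{\sigma d}-1\ge\sigma d$. Summing or integrating over annuli gives, for some $1\le A\le C\Lambda^{18}$,
$$\int_{|y-x|\le\Lambda}e^{(1+\sigma)|x-y|}\,\mathcal N(x)(dy)\le A,\qquad\int_{|y-x|>\Lambda}(1+|x-y|)\,\mathcal N(x)(dy)\le Ce^{-\Lambda/2}.$$

Apply Theorem 1 with $d_0=1$, $H=e^2$ and $\beta(d)=1-e^{-d/R}\le d/R$. Take $t=\eta/A$ and $R=\lceil3/(\kappa t\sigma)\rceil$. Then (2) holds, so $\mathcal K$ is $1$-private. Note also that $R\ge2\Lambda$ and $tR\le C\Lambda$.

Suppose the second branch draws $y$ with $|y-x|\le\Lambda$. By (1), each $j\in J(y)$ has $x,y\in\mathcal X_j$, so $\mathcal K_j(y)\le e^{(1+\sigma)|x-y|}\mathcal K_j(x)$. These outcomes contribute at most $tA\sum_j\mathbf 1_{\mathcal X_j}(x)\Psi(\mathcal K_j,x)$ to the loss at $x$.

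For the other outcomes, the loss is at most $1$ or $|x-y|+18R$, according to the case. They contribute at most $C\Lambda e^{-\Lambda/2}\le\delta$. Adding the first branch and integrating, we obtain
$$\Psi(\mathcal K,\pi)\le\sum_j\Psi(\mathcal K_j,\mu_j)+\delta.$$
Each point lies in at most $25$ windows, so $\sum_j\mu_j\le(1+25\eta)\pi$. Restricting global mechanisms to the windows gives $\sum_j\mathrm{OPT}_j\le(1+25\eta)\mathrm{OPT}(\pi)$. The claim now follows from adequacy. ∎

### 6.3 Continuous regions

It remains to compute adequate local mechanisms. From here on we use the distance loss, and $P$ denotes any quantity bounded by a fixed polynomial in $\ln(2/\delta)/\eta$. Running times count real arithmetic operations, including floors, elementary functions and uniform random draws.

Within a window we normalize $\mu_j$ to a probability measure $\mu$. If $\mu_j=0$, we always report $y_j$.

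**Proposition 3 (Few reports suffice).** There is a set $\mathcal Z'\subseteq\mathcal Z_j$ of size $P$ such that restricting the reports to $\mathcal Z'$ raises the local optimum by at most a factor $1+e^4\eta$ and an additive term $\delta$.

*Proof.* For each unit grid square $v$ with $\mu(v)>0$, let $b_v$ be the barycenter of $\mu$ on $v$, and fix $x_v\in v\cap\mathcal X_j$. For each $i\ge0$ with $2^i\delta\le40R$, cover $B(b_v,2^i\delta)$ by a grid of side $\eta2^i\delta/4$. Put into $\mathcal Z'$ one point of $\mathcal Z_j$ from each cell that meets $\mathcal Z_j$. Every $z\in\mathcal Z_j$ then has a representative $z'$ with
$$|z-z'|\le\delta+\eta\min_v|z-b_v|.$$

Let $\mathcal K$ be $1$-private. On $v$, the distributions $\mathcal K(x)$ and $\mathcal K(x_v)$ agree within a factor $e^2$. By convexity, $\mu(v)|z-b_v|\le\int_v|z-x|\,\mu(dx)$. So replacing $z$ by $z'$ adds at most
$$\delta+e^2\eta\sum_v\mu(v)\int|z-b_v|\,\mathcal K(x_v)(dz)\le\delta+e^4\eta\,\Psi(\mathcal K,\mu)$$
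to the loss. ∎

**Theorem 5 (Near-optimal mechanisms on continuous regions).** Let $\mathcal X$ be a convex region, let $\mathcal Z=\mathbb R^2$, and let the prior be given by $n$ weighted check-ins. In time $O(n\log n)+nP$ one can construct a mechanism that is $1$-private on the entire plane and has expected distance at most $(1+\eta)\mathrm{OPT}(\pi)+\delta$. Each report is sampled in time $O(\log n)+P$ from the table of a single window.

*Proof.* Projection onto $\mathcal X$ is nonexpansive, so every private mechanism on $\mathcal X$ extends to the plane. We may thus assume $\mathcal X=\mathbb R^2$, and each window is a square $Q$.

Let $h\le c\eta/R$ be the reciprocal of an integer, of that order of magnitude. Let $V=Q\cap h\mathbb Z^2$. For $y\in\mathbb R^2$, let $\bar y$ be its projection onto $Q$, and let $[y]$ be the point of $V$ nearest to $\bar y$. Solve the linear program that minimizes
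$$\int\sum_{z\in\mathcal Z'}|x-z|\,k([x],z)\,\mu(dx)$$
over the $1$-private stochastic matrices $k$ on $V\times\mathcal Z'$.

The program has size $P$. Round its factors $e^{|v-v'|}$ and its costs upward to rationals of $P$ bits. This can be done so that the solution is $\lambda$-private with $\lambda=1+1/(2R)$, and its objective exceeds the unrounded optimum by at most $\delta$. The program is then solvable in time $P$. Restricting any $1$-private mechanism on $Q$ to $V$ shows that its optimum is at most $e^h$ times the local optimum with reports in $\mathcal Z'$.

Define $\mathcal K_j(x)=\mathbb E\,k([x+\eta U],\cdot)$, with $U$ uniform on $[-1,1]^2$. For $x\in Q$ we have $\mathcal K_j(x)\le e^{C\eta}k([x],\cdot)$. With Proposition 3, this gives the loss bound required for adequacy.

To check privacy, fix a nonzero column $z$ and put
$$f(y)=k([y],z),\qquad\tilde f(y)=\min_{v\in V}k(v,z)\,e^{\lambda|\bar y-v|}.$$
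The function $\ln\tilde f$ is $\lambda$-Lipschitz, and $\tilde f=f$ on $V$. Hence $|f-\tilde f|\le Ch\tilde f$.

Let $F$ and $\tilde F$ be the averages of $f$ and $\tilde f$ over $x+[-\eta,\eta]^2$. Then $|\nabla\tilde F|\le\lambda\tilde F$. Moving the square by a small distance $u$ changes a fraction at most $Cu/\eta$ of its area, so $|\nabla(F-\tilde F)|\le C(h/\eta)\tilde F$. Therefore
$$|\nabla F|\le(\lambda+Ch/\eta)F\le(1+1/R)F$$
when the constant in the choice of $h$ is small enough. Thus $\mathcal K_j$ is adequate.

Each check-in lies in at most $25$ windows and contributes $P$ operations to each. Only the windows containing check-ins need a table. Apply Theorem 4 with Laplace jitter, and divide $\eta$ and $\delta$ by a constant. ∎

In the original units the additive term is $\delta/\epsilon$. Neither the area of the region nor the spacing of the check-ins enters the running time.

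### 6.4 Finite regions

On a finite region, privacy is required only between the given points, so the optimum can be lower than on their convex hull. Theorem 4 still applies, but a window may now contain most of the points. We need a fast solver for that case, and we use two standard results.

- Any $n$ points in the plane have a graph with $O(n/\gamma)$ edges whose path lengths are at most $1+\gamma$ times the Euclidean distances. It is computable in time $O(n\log n/\gamma)$ [21].
- Let $M$ affine functions be bounded in absolute value by $w$ on a compact convex set. The multiplicative weights method either finds a point of the set where all are at most $\xi$, or certifies that there is no point where all are at most $0$. It minimizes $O(w^2\xi^{-2}\log M)$ convex combinations of the functions over the set [22].

**Theorem 6 (Near-linear time on finite regions).** Let $\mathcal X=\mathcal Z$ consist of $n$ points at mutual distances at least $d_{\min}$, where $0<d_{\min}\le1$. For any prior, one can construct a sampler for a $1$-private mechanism with expected distance at most $(1+\eta)\mathrm{OPT}(\pi)+\delta$ in time
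$$n\cdot\operatorname{poly}\Bigl(\frac1\eta\log\frac n{\delta\,d_{\min}}\Bigr).$$

*Proof.* Fix a window. Use the $m\le P$ reports of Proposition 3 and the costs $b(x,z)=\mu(x)(|x-z|+\delta)$. For any array $u$, write $\operatorname{cost}(u)=\sum_{x,z} b(x,z)u(x,z)$. The least cost $V^*$ of a $1$-private mechanism lies in $[\delta,20R]$. We try the values $V=\delta(1+\eta)^i$ in increasing order. The procedure below succeeds whenever $V\ge V^*$, and any success gives a $(1+1/R)$-private mechanism of cost at most $(1+O(\eta))V$.

*Scaling.* For each unit square $v$ with $\mu(v)>0$, fix $x_v\in v\cap\mathcal X_j$ and let $b_v(z)=\sum_{x\in v}b(x,z)$. Define on the plane
$$U(x,z)=\min\Bigl\{1,\ \min_v e^{2+|x-x_v|}\,V/b_v(z)\Bigr\}.$$
Every $1$-private mechanism of cost at most $V$ is entrywise at most $U$. Also $\ln U(\cdot,z)$ is $1$-Lipschitz, and $\operatorname{cost}(U)\le CmR^2V$. Reject $V$ unless $\sum_zU(x,z)\ge1$ on $\mathcal X_j$.

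Let $\mathcal N$ be given by Proposition 2 on $\mathcal X_j$, with $\sigma=1/R$. Put
$$S(x,z)=\sum_y\mathcal N(x)(\{y\})\,\frac{U(y,z)}{\sum_{z'}U(y,z')}.$$
This mechanism is $(1-1/R)$-private. Since the window has diameter less than $6R$, Proposition 2 gives $cU/m\le S\le CR^{18}U$.

*Multiscale coordinates.* Let $I=\lceil\log_2(4/d_{\min})\rceil$. For $0\le i\le I$, let $\varphi_{i,p}$ be the bilinear tents of the grid $2^{-i}\mathbb Z^2$. Keep only the *active* tents, those that are nonzero somewhere on $\mathcal X_j$. Let $\mathcal U$ be the set of arrays $u=\sum_{i,p}\varphi_{i,p}\,\alpha_{i,p}$ whose coefficient vectors satisfy
$$|\alpha_{i,p}(z)|\le C_1 2^{-i}U(p,z),\qquad\sum_z\alpha_{i,p}(z)=\mathbf 1[i=0],$$
for a large constant $C_1$. Reject $V$ if $\mathcal U$ is empty. Every $u\in\mathcal U$ has row sums $1$ and satisfies $|u|\le CU$. For $d=|x-x'|\le1$, summing over the levels gives
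$$|u(x,z)-u(x',z)|\le CId\,U(x',z). \tag{7}$$

We claim that $\mathcal U$ contains every $1$-private $\mathcal K\le U$. For each active tent choose $x_{i,p}\in\mathcal X_j$ at which it is nonzero, and let $T_i=\sum_p\varphi_{i,p}\mathcal K(x_{i,p})$. Then $T_I=\mathcal K$ on $\mathcal X_j$. A piecewise bilinear function equals its interpolant on a refined grid. So $\mathcal K$ has the coefficients
$$\alpha_{0,p}=\mathcal K(x_{0,p}),\qquad\alpha_{i,p}=\mathcal K(x_{i,p})-T_{i-1}(p)\quad(i\ge1).$$
If $\varphi_{i,p}$ is active, so is every tent of level $i-1$ that is nonzero at $p$. Thus $T_{i-1}(p)$ is a convex combination of rows of $\mathcal K$ at points within $C2^{-i}$ of $p$. Privacy now gives the required bounds on the coefficients.

*Approximate solution.* Take a spanner of $\mathcal X_j$ with $\gamma=1/R$. For its directed edges $(x,x')$, of length $d$, and for all points $x$ and reports $z$, consider the affine functions
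$$\frac{u(x,z)-e^du(x',z)}{\min\{d,1\}\,e^d\,U(x',z)},\qquad-\frac{u(x,z)}{U(x,z)},\qquad\frac{\operatorname{cost}(u)}V-1.$$
By (7) and the bounds above, they are at most $C(I+mR^2)$ in absolute value on $\mathcal U$. If $V\ge V^*$, they are all nonpositive at an optimal mechanism, which belongs to $\mathcal U$.

Minimizing a linear function over $\mathcal U$ splits into one fractional knapsack problem per coefficient vector. There are $O(I|\mathcal X_j|)$ of these. Multiplicative weights therefore finds $u\in\mathcal U$ at which all the functions are at most $\xi$, in time $|\mathcal X_j|\operatorname{poly}(P,I,\log n,1/\xi)$.

*Repair.* Let $\mathcal K_j=(1-s)u+sS$, where $s=\eta/(mR^{20})$ and $\xi=cs/(mR)$. For small enough $c$ we have $sS\ge\xi U$, so $\mathcal K_j\ge0$. Along each edge,
$$s\bigl(e^dS(x',z)-S(x,z)\bigr)\ge s\,e^dS(x',z)\,(1-e^{-d/R})\ge\xi\min\{d,1\}\,e^d\,U(x',z).$$
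So $\mathcal K_j$ satisfies the edge constraints exactly, and it is $(1+1/R)$-private. Its cost is at most $(1+\xi)V+CsR^{18}\operatorname{cost}(U)=(1+O(\eta))V$. Hence the first successful $V$ gives an adequate mechanism.

Each point belongs to $O(1)$ of the sets $\mathcal X_j$ and $\mathcal Z_j$, which gives the total running time. The jitter of Proposition 2 is sampled with one noise vector and $P$ lookups of grid squares. Apply Theorem 4, and divide $\eta$ and $\delta$ by a constant. ∎

The mechanism is represented by its local tables. Writing out its full matrix would already take quadratic time.

## 7 Conclusion

We have shown that the privacy constraints, although they link all pairs of locations, do not make the design of an optimal mechanism a global problem. Whenever $\ell$-privacy admits a symmetric mechanism, a small amount of symmetric noise joins separately optimized windows into a near-optimal mechanism with exactly the required privacy. When it admits none, no local rule works in general. For geo-indistinguishability we determined the size of the windows and obtained near-linear-time approximation schemes on convex and on finite regions.

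Three questions remain open. Our lower bound on the radius uses a border-crossing loss, and much smaller windows might suffice for the distance loss. For a general $\ell$, Theorem 2 reduces the problem to bounded windows, but we have solved continuous windows only for $\ell(d)=\epsilon d$. Finally, our constants are conservative, and experiments are needed to see how small the windows can be on real data.

## References

1. M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. CCS 2013.
2. E. ElSalamouny, S. Gambs. Differential privacy models for location-based services. Transactions on Data Privacy, 2016.
3. E. ElSalamouny, S. Gambs. Optimal noise functions for location privacy on continuous regions. International Journal of Information Security, 2018. arXiv:1805.09571.
4. N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Optimal geo-indistinguishable mechanisms for location privacy. CCS 2014.
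5. K. Chatzikokolakis, E. ElSalamouny, C. Palamidessi. Efficient utility improvement for location privacy. PoPETs 2017.
6. A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.
7. N. Fernandes, A. McIver, C. Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. LICS 2021.
8. H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010.
9. J. Imola, S. Kasiviswanathan, S. White, A. Aggarwal, N. Teissier. Balancing utility and scalability in metric differential privacy. UAI 2022.
10. C. Qiu. Enhancing scalability of metric differential privacy via secret dataset partitioning and Benders decomposition. IJCAI 2024.
11. C. Qiu, R. Liu, P. Pappachan, A. Squicciarini, X. Xie. Time-efficient locally relevant geo-location privacy protection. PoPETs 2025.
12. R. Liu, C. Qiu. PAnDA: rethinking metric differential privacy optimization at scale with anchor-based approximation. arXiv:2509.08720.
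13. C. Qiu. Interpolation-based optimization for enforcing $\ell_p$-norm metric differential privacy in continuous and fine-grained domains. arXiv:2601.09946.
14. R. Liu, C. Qiu. A graph-based framework for extending metric differential privacy mechanisms. arXiv:2609.14125.
15. D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. Journal of the ACM, 1985.
16. J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. Inventiones Mathematicae, 2005.
17. Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
18. C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. 2018.
19. S. Har-Peled, S. Mazumdar. On coresets for $k$-means and $k$-median clustering. STOC 2004.
20. A. Khesin, A. Nikolov, D. Paramonov. Preconditioning for the geometric transportation problem. SoCG 2019.
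21. G. Narasimhan, M. Smid. Geometric Spanner Networks. Cambridge University Press, 2007.
22. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing, 2012.
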